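\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\A}{\mathcal A}
\newcommand{\B}{\mathcal B}
\newcommand{\X}{\mathcal X}
\newcommand{\Z}{\mathcal Z}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\QQ}{\mathbb Q}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\h}{\mathbf h}
\newcommand{\g}{\mathbf g}
\newcommand{\f}{\mathbf f}
\newcommand{\w}{\mathbf w}
\newcommand{\q}{\mathbf q}
\newcommand{\bb}{\mathbf b}
\newcommand{\cc}{\mathbf c}
\newcommand{\rr}{\mathbf r}
\newcommand{\bxi}{\boldsymbol\xi}
\newcommand{\LSP}{\mathrm{LSP}}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
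\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Log-Sum Kaczmarz Algorithms and a Harmonic Threshold for Sparse High-Order Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The log-sum penalty is used in sparse tensor recovery in the hope that it needs fewer measurements than the $\ell_1$-norm. We prove such a gain for t-product measurements and determine its size. The measurement tensor has $K$ independent Gaussian frontal slices of size $p\times n$ in arbitrary positions. The unknown tensor is zero padded, and each of its frontal slices has $s$ nonzero entries whose magnitudes follow a common unknown distribution. For large $n/s$, we give a nonconvex log-sum Kaczmarz algorithm that converges linearly and stably above the threshold
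\[
p=\frac{2s\log(n/s)}{1+\frac12+\dots+\frac1K}.
\]
A matching lower bound holds for low-degree algorithms when $s=n^{o(1)}$. On large tensors, $\ell_1$ minimization and the existing log-sum Kaczmarz algorithm, with any parameters, need the full $2s\log(n/s)$. For large $K$, an extension of our algorithm needs only $(1+o(1))s$ measurements per slice, which is the information-theoretic limit.
\end{abstract}

\section{Introduction}\label{sec:intro}

Kaczmarz algorithms solve a linear system by visiting a few equations at a time. Randomized \cite{SV}, block \cite{Necoara} and sparsity-promoting \cite{SL} versions are known to converge linearly. They have also been developed for tensor systems $\A*_L\X=\B$ under the t-product \cite{MM,CQ}. When $L$ is the Fourier transform, such a system is a multichannel convolution.

The log-sum penalty (LSP) resembles the $\ell_0$ pseudo-norm more than the $\ell_1$-norm does, and it often recovers sparse vectors from fewer measurements \cite{CWB,MRO}. Henneberger and Qin \cite{HQ} combined its proximity operator \cite{PST} with Kaczmarz steps for tensors of any order. They proved convergence to the minimizer of a regularized model for parameters that make the model strongly convex. Their analysis leaves open how many measurements are needed to find the sparse tensor itself, and whether the log-sum penalty lowers this number.

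The existing theory of random convolutions takes an unstructured Gaussian matrix as its benchmark. For that matrix, $\ell_1$ minimization needs about $2s\log(n/s)$ measurements to recover an $s$-sparse vector of length $n\gg s$ \cite{DT}, and there is evidence that no efficient noise-tolerant method does better on very sparse vectors with equal entries \cite{BAHSWZ}. Random filters were proposed in \cite{Tropp}, and guarantees of the same order are available for subsampled convolutions \cite{MRW}. Daniels et al.\ \cite{DGKZ} showed that message passing with a separable prior performs identically for circular multichannel convolutions and for unstructured matrices.

We show that a zero-padded convolution is strictly better than this benchmark. If the filter has $K$ taps, the number of measurements drops by the factor
\[
H_K=1+\tfrac12+\dots+\tfrac1K .
\]
The factor is $3/2$ for two taps and about $2.83$ for a $3\times3$ filter. For a $2\times\dots\times2$ filter it grows linearly with the order of the tensor. Neither $\ell_1$ minimization nor the algorithm of \cite{HQ} obtains any of this gain on large tensors.

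The mechanism is spatial coupling \cite{KP,KMSSZ}: recovery begins next to the padding and spreads inward. Donoho, Javanmard and Montanari \cite{DJM} used it to reach the information-theoretic limit with independent matrix entries, a designed variance profile and a known signal distribution. The resemblance between convolutions and coupled matrices was pointed out in \cite{DGKZ}. Harmonic sums arise in the decoding of discrete signals from coupled designs with independent blocks \cite{RHV,HM}. Our setting has the same taps at every position, any number and arrangement of taps, and arbitrary unknown magnitudes. The main step is an inequality showing that no distribution of magnitudes can reduce the gain below $H_K$. It is a finite-$K$ counterpart of the shift argument for coupled recursions \cite{DJM,YJNP}.

Our contributions are the following.
\begin{enumerate}
\item We give a block Kaczmarz algorithm with a nonconvex LSP step that converges linearly from $(2+o(1))s\log(n/s)/H_K$ measurements per frontal slice. Its sensitivity to noise depends neither on the size of the tensor nor on the distribution of the magnitudes (Theorem~\ref{thm:main}).
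\item We extend it to any fixed density $s/n$ and any $K$. A plain Gaussian filter with many taps then attains the information-theoretic limit (Theorem~\ref{thm:long} and Corollary~\ref{cor:it}).
\item We prove that the algorithm of \cite{HQ} and entrywise convex penalties need $(2-o(1))s\log(n/s)$ measurements per slice (Theorem~\ref{thm:convex}). We also prove that the factor $H_K$ is optimal in the low-degree model, for every arrangement of the taps (Theorem~\ref{thm:lowdeg}).
\end{enumerate}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:alg} contains the algorithm and its analysis, and Section~\ref{sec:ext} treats filters with many taps. The lower bounds are in Section~\ref{sec:lower}, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:prelim}

Tensors are written in calligraphic type and vectors in bold. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\x|_F$ is the restriction of $\x$ to the coordinates in $F$, and $[n]=\{1,\dots,n\}$. Logarithms are natural.

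Let $\A\in\R^{p\times n\times n_3\times\dots\times n_m}$. The lateral slices of $\X$ do not interact in $\A*_L\X$, so we take $\X\in\R^{n\times1\times n_3\times\dots\times n_m}$. Index the frontal slices $A_u\in\R^{p\times n}$ and $\x_t\in\R^n$ by the box $\prod_{i=3}^m\{0,\dots,n_i-1\}\subset\mathbb Z^{m-2}$. Throughout, $L$ is the Fourier transform. The frontal slice of $\A*_L\X$ with index $a$ is then $\sum_uA_u\x_{a-u}$, with indices taken cyclically.

\begin{definition}\label{def:model}
Let $W$ and $\Omega$ be nonempty subsets of the index box such that $\Gamma=\Omega+W$ also lies in the box, so that no wrap-around occurs. Put
\[
K=|W|,\qquad N=|\Gamma|,\qquad \Omega_a=(a-W)\cap\Omega .
\]
In the \textbf{Gaussian filter model}, the \textbf{taps} $A_u$, $u\in W$, have independent $\mathcal N(0,1/p)$ entries, and the other slices of $\A$ vanish. The unknown tensor $\hat\X$ is fixed, and $\hat\x_t=0$ for $t\notin\Omega$. We observe the tensor $\B$ with slices
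\begin{equation}\label{eq:model}
\bb_a=\sum_{u\in W}A_u\hat\x_{a-u}+\sigma\mathbf e_a,\qquad a\in\Gamma,
\end{equation}
where $\sigma\ge0$ and the $\mathbf e_a\sim\mathcal N(0,I_p/p)$ are independent of each other and of $\A$.
\end{definition}

There are $pN$ measurements. If $W$ is fixed and $\Omega$ is a box with long sides, then $N/|\Omega|\to1$, and $p$ is the number of measurements per unknown slice.

\begin{definition}\label{def:hom}
The tensor $\hat\X$ is \textbf{$(s,\eta)$-homogeneous} if the support $S_t$ of each $\hat\x_t$ has at most $s$ elements, and there is a measure $\nu$ on $(0,\infty)$ of mass at most $s$ such that
\[
\#\{j:|\hat\x_t(j)|\in I\}\le\nu(I)+\eta s
\]
for every $t$ and every interval $I\subset(0,\infty)$.
\end{definition}

Supports and signs are arbitrary. If all slices have the same magnitudes up to order, we may take $\eta=0$. If the nonzero entries are drawn independently from any one distribution, the Dvoretzky--Kiefer--Wolfowitz inequality gives homogeneity with probability at least $1-2|\Omega|e^{-\eta^2s/2}$. The algorithms do not know $\nu$ or $\sigma$.

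Define the nondecreasing function $E(y)=\int_{x^2\le y}x^2\,d\nu(x)$. Fubini's theorem, and Definition~\ref{def:hom} for the intervals $(y,\theta]$ integrated against $2y\,dy$, give
\begin{equation}\label{eq:energy}
\int_0^\infty\frac{E(y)}{y^2}\,dy\le s,\qquad
\sum_{j:\,|\hat\x_t(j)|\le\theta}\hat\x_t(j)^2\le E(\theta^2)+\eta s\theta^2 .
\end{equation}

We use three standard facts \cite{DS,Gordon}. In them, $\g$ and $G\in\R^{q\times r}$ have independent $\mathcal N(0,1)$ entries, and $y\ge0$.
\begin{itemize}
\item[(G1)] If $f$ is $1$-Lipschitz, then $\PP(f(\g)>\E f(\g)+y)\le e^{-y^2/2}$. The expected maximum of $i$ such functions exceeds their largest mean by at most $\sqrt{2\log i}$.
\item[(G2)] We have $\E\|G\|\le\sqrt q+\sqrt r$. If $q\ge r$, all singular values of $G$ are within $\sqrt r+y$ of $\sqrt q$ with probability at least $1-2e^{-y^2/2}$.
\item[(G3)] For every closed subset $D$ of the unit sphere of $\R^r$,
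\[
\E\min_{\|\w\|=1}\max_{\f\in D}\langle\w,G\f\rangle\ge\E\max_{\f\in D}\langle\g,\f\rangle-\sqrt q .
\]
\end{itemize}

\section{Proposed Algorithm}\label{sec:alg}

\subsection{Sparse tensor recovery}

The log-sum penalty is $\LSP(\x)=\sum_j\log(1+|\x(j)|/\varepsilon)$, and $\prox_{\lambda\LSP}(\z)$ is the set of minimizers of $\lambda\LSP(\x)+\frac12\|\x-\z\|^2$. It is computed entrywise in closed form \cite{PST}. Given a threshold $\theta>0$ and a shape parameter $\beta\in(0,1)$, set
\[
\lambda=\frac{\beta^2\theta^2}{9},\qquad\varepsilon=\frac\theta2\,e^{-9/(2\beta^2)},
\]
and let $P_\theta(\z)$ be the minimizer whose entries have the smallest magnitude. These parameters lie outside the convex range $\sqrt\lambda<\varepsilon$ of \cite{HQ}.

\begin{lemma}\label{lem:prox}
For real $z$, the number $P_\theta(z)$ lies between $0$ and $z$. It vanishes if $|z|\le\theta$, and $|P_\theta(z)-z|\le\beta\theta$ if $|z|\ge(1+\beta)\theta$.
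\end{lemma}
\begin{proof}
By scaling and symmetry, assume $\theta=1$ and $z\ge0$. Projecting a point onto $[0,z]$ lowers the objective, which gives the first claim. The function $f(x)=\lambda\log(1+x/\varepsilon)$ is increasing and concave, with $f'(x)\le\lambda/x$ and $\frac12<f(\frac12)\le\frac12+\lambda$. Hence $f(x)>\min\{x,\frac12\}\ge zx-x^2/2$ for $x>0$ and $z\le1$, which gives the second claim.

Let $z\ge1+\beta$ and $0\le x<z-\beta$. It suffices to show $f(z)-f(x)<(z-x)^2/2$. If $x\ge\beta/4$, this follows from $f'\le4\beta/9$ on $[x,z]$. If $x<\beta/4$, then $z^2-1\ge\beta z$ gives
\[
f(z)\le\tfrac12+2\lambda z<\tfrac12+\tfrac{\beta z}4\le\tfrac{z^2}2-\tfrac{\beta z}4\le\tfrac12(z-x)^2 .\qedhere
\]
\end{proof}

We split the equations by frontal slices of $\B$. With $A=[A_u]_{u\in W}\in\R^{p\times Kn}$ and $\x_{[a]}=(\x_{a-u})_{u\in W}$, block $a$ is the system $A\x_{[a]}=\bb_a$. For each block we store the result $\y_a=(\y_{a,u})_{u\in W}$ of its latest over-relaxed Kaczmarz step, as in incremental methods such as \cite{Finito}. We also store a number $\phi_a>0$ that tracks its squared residual. A slice $t\in\Omega$ thus has $K$ estimates $\y_{t+u,u}$, which we average and shrink:
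\begin{equation}\label{eq:site}
v_t=\Big(\sum_{u\in W}\frac1{\phi_{t+u}}\Big)^{-1},\qquad
\z_t=\sum_{u\in W}\frac{v_t}{\phi_{t+u}}\,\y_{t+u,u},\qquad
\theta_t^2=\frac{\Lambda v_t}{p},\qquad
\x_t=P_{\theta_t}(\z_t).
\end{equation}

\begin{algorithm}[ht]
\caption{Residual-weighted LSP Kaczmarz for sparse tensor recovery}\label{alg:main}
\begin{algorithmic}
\State\textbf{Input:} $\A$, $\B\ne0$, $W$, $\Omega$, and parameters $\Lambda>0$, $\beta\in(0,1)$.
\State\textbf{Output:} The tensor $\X$ with slices \eqref{eq:site} on $\Omega$ and zero slices elsewhere.
\State\textbf{Initialize:} $\X=0$, and $\y_a=A^T\bb_a$, $\phi_a=\max_{a'}\|\bb_{a'}\|^2$ for all $a\in\Gamma$.
\For{each step}
\State choose a block $a\in\Gamma$
\State compute $\x_t$ by \eqref{eq:site} for all $t\in\Omega_a$
\State $\rr\gets\bb_a-A\x_{[a]}$
\State $\y_a\gets\x_{[a]}+A^T\rr$
\State $\phi_a\gets\max\{\|\rr\|^2,\phi_a/2\}$
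\EndFor
\end{algorithmic}
\end{algorithm}

If $\B=0$, we return $\X=0$. A \textbf{sweep} is a run of steps that visits every block at least once.

To see where $H_K$ comes from, suppose that all nonzero entries are $\pm1$, and let $t$ be the lexicographically first slice that has not been recovered. The $K$ blocks containing $t$ involve at most $1,2,\dots,K$ unrecovered slices. Their squared residuals are therefore at most about $s,2s,\dots,Ks$, so that $v_t\lesssim s/H_K$. With $\Lambda\approx2\log(n/s)$, the threshold $\theta_t$ falls below $1$ once $p>2s\log(n/s)/H_K$.

\subsection{Complexity analysis}

One step takes $O(Kn(p+K))$ operations, and the stored vectors occupy $O(KnN)$ numbers. For fixed $K$ and $\sigma=0$, Theorem~\ref{thm:main} shows that $O(N\log(1/tol))$ sweeps give relative error $tol$.

\subsection{Convergence analysis}

We first bound the error of one LSP step. We then study the resulting recursion for the numbers $\phi_a$, and finally show that the iterates obey it with high probability.

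\begin{lemma}\label{lem:denoise}
Let $\hat\x$ be a slice of an $(s,\eta)$-homogeneous tensor, with support $S$. Let $\beta\le\delta\le1/3$ and $k\in[n]$. Suppose $\|\bxi|_F\|^2<k\theta^2$ whenever $|F|\le k$, and put $\x=P_\theta(\hat\x+\bxi)$. Then $\x|_{S^c}$ has at most $k$ nonzero entries and squared norm at most $k\theta^2$. Moreover,
\begin{equation}\label{eq:denoise}
\begin{split}
\|\x-\hat\x\|^2\le{}&E\big((1+3\delta)^2\theta^2\big)+(4\eta s+k)\theta^2\\
&+\big(\|\bxi|_S\|+\beta\sqrt s\,\theta\big)^2+\frac4{\delta^2}\sum_{j\in S}(|\bxi(j)|-\delta\theta)_+^2 .
\end{split}
\end{equation}
\end{lemma}
\begin{proof}
Fewer than $k$ entries of $\bxi$ exceed $\theta$ in magnitude, so the claims on $S^c$ follow from Lemma~\ref{lem:prox}. For $j\in S$, that lemma gives
\[
|\x(j)-\hat\x(j)|^2\le(|\bxi(j)|+\beta\theta)^2+\hat\x(j)^2\,\mathbf 1\{|\hat\x(j)+\bxi(j)|<(1+\beta)\theta\}.
\]
We sum the last term over the entries with $|\hat\x(j)|\le(1+3\delta)\theta$ by \eqref{eq:energy}. Any other entry with a nonzero indicator satisfies
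\[
|\bxi(j)|-\delta\theta\ge|\hat\x(j)|-(1+2\delta)\theta\ge\delta|\hat\x(j)|/2 .\qedhere
\]
\end{proof}

By \eqref{eq:energy}, the error of slice $t$ will be bounded by $\Psi(v_t)$ for a function of the form
\begin{equation}\label{eq:Psi}
\Psi(v)=\alpha v+\Psi_0(v),\qquad\Psi_0\ge0\text{ nondecreasing},\qquad\int_0^\infty\frac{\Psi_0(v)}{v^2}\,dv\le\mu,
\end{equation}
where $\alpha\ge0$. Note that $\Psi_0(v)\le\mu v$. The condition we need is
\begin{equation}\label{eq:cond}
(1+\delta)\Big(\alpha+\frac{\mu+\alpha\log(e/\delta)}{H_K}\Big)<1\qquad\text{for some }\delta\in(0,1].
\end{equation}
The next lemma shows that the recursion then cannot stall far above the noise level.

\begin{lemma}\label{lem:wave}
Assume \eqref{eq:Psi} and \eqref{eq:cond}. Let $\kappa>0$, and let $(\phi_a)_{a\in\Gamma}$ be positive numbers with
\[
\phi_a\le\kappa+\sum_{t\in\Omega_a}\Psi(v_t)\qquad\text{for all }a\in\Gamma,
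\]
where $v_t$ is given by \eqref{eq:site}. Then $\max_a\phi_a\le(1+K/\delta)\kappa$.
\end{lemma}
\begin{proof}
Let $\psi=\max_t\Psi(v_t)$. If $\delta\psi\le\kappa$ we are done, so suppose $\delta\psi>\kappa$. Identify $\mathbb Z^{m-2}$ with an additive subgroup of $\R$ through a linear form with rationally independent coefficients. Define the nondecreasing step functions
\[
F(y)=\max\big(\{0\}\cup\{\Psi(v_t):t\in\Omega,\ t\le y\}\big),\qquad
G(y)=\delta\psi+\sum_{u\in W}F(y-u),
\]
and write $\Delta F$ and $\Delta G$ for their jumps. By hypothesis, $\phi_a\le G(a)$. Let $t_1<\dots<t_r$ be the jump points of $F$, and put
\[
w_i=\Big(\sum_{u\in W}\frac1{G(t_i+u)}\Big)^{-1},\qquad
Q=\sum_{i=1}^r\frac{\Delta F(t_i)}{w_i}=\sum_y\frac{\Delta G(y)}{G(y)} .
\]
We bound $Q$ from both sides.

The numbers $w_i$ are nondecreasing, and $w_r/w_1\le1+K/\delta$. Also $w_i\ge v_{t_i}$, so $F(t_i)\le\Psi(w_i)$. Summation by parts, with $w_{r+1}=\infty$, gives
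\begin{align*}
Q=\sum_{i=1}^rF(t_i)\Big(\frac1{w_i}-\frac1{w_{i+1}}\Big)
&\le\int_0^\infty\frac{\Psi_0(v)}{v^2}\,dv+\alpha\sum_{i=1}^r\Big(1-\frac{w_i}{w_{i+1}}\Big)\\
&\le\mu+\alpha\big(1+\log(1+K/\delta)\big)\\
&\le\mu+\alpha\log(e/\delta)+\alpha H_K .
\end{align*}

For the lower bound, note that each jump of $G$ is a sum of jumps of $F$ at distinct points, and so is at most $\psi$. Thus $G/\psi$ rises from $\delta$ to $K+\delta$ in steps of size at most one. The function $H(x)=\sum_{j\ge1}\big(\frac1j-\frac1{j+x}\big)$ is concave on $(-1,\infty)$ and satisfies $H(x)-H(x-1)=1/x$. Hence $H(x)-H(x-d)\le d/x$ for $x>0$ and $0\le d\le1$. Summing over the jumps of $G/\psi$ gives
\[
Q\ge H(K+\delta)-H(\delta)=\sum_{j=1}^K\frac1{j+\delta}\ge\frac{H_K}{1+\delta}.
\]
The two bounds contradict \eqref{eq:cond}.
\end{proof}

\begin{proposition}\label{prop:rate}
Assume \eqref{eq:Psi} and \eqref{eq:cond}, and let $\kappa_0\ge0$. Suppose that a positive vector $\phi$, with initial maximum $\Phi_0$, is updated one coordinate at a time, and that the new value of $\phi_a$ is at most
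\begin{equation}\label{eq:T}
(\mathsf T\phi)_a=\max\Big\{\frac{\phi_a}2,\ \kappa_0+\sum_{t\in\Omega_a}\Psi(v_t)\Big\}.
\end{equation}
Then $\max_a\phi_a\le C(\kappa_0+e^{-j/(CN)}\Phi_0)$ after $j$ sweeps, where $C$ depends only on $K,\alpha,\mu,\delta$.
\end{proposition}
\begin{proof}
Condition \eqref{eq:cond} gives $\alpha<1$. Put $\Phi_1=\Phi_0+2\kappa_0/(1-\alpha)$. By the integral bound in \eqref{eq:Psi}, some $\Phi\in[\Phi_1,e^{1+2\mu/(1-\alpha)}\Phi_1]$ satisfies $K\Psi_0(\Phi/K)\le(1-\alpha)\Phi/2$. The constant vector $\bar\phi^0=\Phi$ then satisfies $\mathsf T\bar\phi^0\le\bar\phi^0$. The map $\mathsf T$ preserves the coordinatewise order, so $\bar\phi^j=\mathsf T^j\bar\phi^0$ is nonincreasing in $j$. If $\phi\le\bar\phi^j$, any update gives $\phi_a\le\bar\phi_a^{j+1}$. By induction, $\phi\le\bar\phi^j$ after $j$ sweeps.

Choose $q\in(1,2]$ such that \eqref{eq:cond} holds for $(q\alpha,q\mu)$, and put $R=1+K/\delta$. Suppose $\max_a\bar\phi_a^j=2R\kappa$ with $\kappa\ge q\kappa_0$. For every $i\ge j$ with $\max_a\bar\phi_a^i>R\kappa$, Lemma~\ref{lem:wave} applied to $q\Psi$ yields a block $a$ with
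\[
\bar\phi_a^i>\kappa+q\sum_{t\in\Omega_a}\Psi\big(v_t(\bar\phi^i)\big).
\]
This coordinate exceeds $\kappa$, and $\bar\phi_a^{i+1}\le\bar\phi_a^i/q$. Each coordinate can play this role at most $\lceil\log_q(2R)\rceil$ times. The maximum is therefore halved every $N\lceil\log_q(2R)\rceil$ sweeps until it falls below $2Rq\kappa_0$.
\end{proof}

It is convenient to treat the noise as additional columns. Let $M=[A,(\mathbf e_a)_{a\in\Gamma}]$, a $p\times(Kn+N)$ matrix with independent $\mathcal N(0,1/p)$ entries. Let $\Pi_u$ extract the $n$ coordinates that belong to tap $u$. When block $a$ is visited, its \textbf{error vector} is
\[
\h=(\hat\x_{[a]}-\x_{[a]},\ \sigma\mathbf 1_a),
\]
where $\mathbf 1_a\in\R^\Gamma$ is a standard basis vector. It satisfies
\begin{equation}\label{eq:h}
\rr=M\h,\qquad\|\h\|^2=\sigma^2+\sum_{t\in\Omega_a}\|\x_t-\hat\x_t\|^2 .
\end{equation}
We write $\h_a$ for the error vector at the latest visit to $a$. The initialization counts as a visit with $\X=0$.

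\begin{theorem}\label{thm:main}
For every $K\ge1$ and $\gamma\in(0,1)$ there are $\delta,\eta,C>0$ with the following property. Let $\hat\X$ be $(s,\eta)$-homogeneous, with $s\ge C$ and $n\ge Cs$, and suppose
\begin{equation}\label{eq:harmonic}
p\ge(2+\gamma)\,\frac{s\log(n/s)}{H_K}.
\end{equation}
Run Algorithm~\ref{alg:main} with $\Lambda=2(1+2\delta)^2\log(n/s)$ and $\beta=\sqrt\eta$. With probability at least $1-5Ne^{-s}$, for every order of the blocks and every $j\ge0$, the output after $j$ sweeps satisfies
\begin{equation}\label{eq:conv}
\max_{t}\|\x_t-\hat\x_t\|^2\le C\Big(\sigma^2+e^{-j/(CN)}\max_t\|\hat\x_t\|^2\Big).
\end{equation}
In particular, the output converges linearly to $\hat\X$ when $\sigma=0$.
\end{theorem}
\begin{proof}
Choose $\delta\le1/3$ with $2(1+3\delta)^6<2+\gamma$. We then take $\eta\le\delta^2$ small, and finally $C$ large. The symbol $C_K$ denotes constants that depend only on $K$. Put $\ell=\log(n/s)$ and $k=\lceil\eta s\rceil\le2\eta s$. By \eqref{eq:harmonic},
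\begin{equation}\label{eq:small}
s\theta_t^2\le H_Kv_t,\qquad k\ell/p\le\eta H_K .
\end{equation}

\emph{Step 1: properties of $M$.} For $t\in\Omega$, let $J_t$ be the union of the supports $S_{t'}$ over $t'\in t+W-W$. Let $V_t$ be the subspace spanned by the coordinates $W\times J_t$ and the noise coordinates $t+W$. It is deterministic and has dimension at most $2K^3s$. Write $\Pi_V$ for the orthogonal projection onto $V$. With probability at least $1-5Ne^{-s}$, the following hold for all $t\in\Omega$.
\begin{itemize}
\item[(a)] $\|\Pi_{V_t}(M^TM-I)\Pi_{V_t}\|\le C_K\sqrt{s/p}$.
\item[(b)] $\|\Pi_V(M^TM-I)\Pi_V\|\le C_K\sqrt{k\ell/p}$ whenever $V$ is obtained from $V_t$ by adding at most $2Kk$ coordinates from $W\times[n]$.
\item[(c)] For all $F\subset[n]\setminus J_t$ with $|F|\le k$, and all vectors $\w_u\in MV_t$,
\[
\Big\|\sum_{u\in W}(A_u^T\w_u)|_F\Big\|\le(1+\delta)\sqrt{2k\ell/p}\,\Big(\sum_{u\in W}\|\w_u\|^2\Big)^{1/2}.
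\]
\end{itemize}
Indeed, (a) is (G2) with $y^2=2s$. For (b), use $y^2=4Kk\log(en/k)+2s$ and a union bound over at most $(en/k)^{2Kk}$ subspaces. Here $s\le k\ell$ and $\log(en/k)\le2\ell$ because $C$ is large.

For (c), condition on the columns of $M$ that belong to $V_t$. The columns $W\times F$ are independent of them. The map in (c) is therefore a Gaussian matrix with entries of variance $1/p$, acting on a space of dimension at most $2K^4s$. By (G1), (G2) and a union bound over $F$, with probability at least $1-e^{-s}$ all these matrices have norm at most
\[
p^{-1/2}\Big(\sqrt k+\sqrt{2K^4s}+\sqrt{2k\log(en/k)+2s}\Big).
\]
This is $(1+o(1))\sqrt{2k\ell/p}$ as $n/s\to\infty$ with $K$ and $\eta$ fixed. The rest of the proof is deterministic.

\emph{Step 2: an invariant.} Split $\h_a=\g_a+\f_a$, where $\f_a$ consists of the coordinates $(u,j)$ with $j\notin S_{a-u}$. Then $\g_a\in V_t$ for every $t\in\Omega_a$. We claim that at all times
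\begin{equation}\label{eq:inv}
\f_a\text{ has at most }Kk\text{ nonzero entries},\qquad\|\f_a\|^2\le4KH_K\eta\,\phi_a .
\end{equation}
Initially $\f_a=0$. Assume \eqref{eq:inv} for all $a$. The algorithm ensures $\|M\h_a\|^2\le\phi_a$, so (b) and \eqref{eq:small} give
\[
\|M\g_a\|\le(1+C_K\sqrt\eta)\sqrt{\phi_a},\qquad\|\g_a\|\le2\sqrt{\phi_a}.
\]
Fix $t\in\Omega$ and put $\omega_u=v_t/\phi_{t+u}$. These weights satisfy
\begin{equation}\label{eq:weights}
\sum_u\omega_u=1,\qquad\sum_u\omega_u^2\phi_{t+u}=v_t,\qquad\sum_u\omega_u\sqrt{\phi_{t+u}}\le\sqrt{Kv_t},
\end{equation}
and
\[
\bxi_t:=\z_t-\hat\x_t=\sum_u\omega_u\Pi_u(M^TM-I)(\g_{t+u}+\f_{t+u}).
\]
Let $|F|\le k$. We bound the contribution of the $\g_{t+u}$ on $J_t$ by (a), and their contribution on $F\setminus J_t$ by (c) with $\w_u=\omega_uM\g_{t+u}$. We bound the contribution of the $\f_{t+u}$ on $J_t\cup F$ by (b). The result is
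\begin{equation}\label{eq:xi}
\|\bxi_t|_{S_t\cup F}\|\le\Big(\frac{C_K}{\sqrt{\eta\ell}}+1+\delta+C_K\sqrt\eta\Big)\sqrt{\frac{2k\ell v_t}{p}}<\sqrt k\,\theta_t .
\end{equation}
By Lemma~\ref{lem:denoise}, the vector $\x_t$ in \eqref{eq:site} has at most $k$ nonzero entries outside $S_t$, with squared norm at most $k\theta_t^2\le2\eta H_Kv_t$. If block $a$ is visited next and $t\in\Omega_a$, then $v_t\le\phi_a^{\rm old}\le2\phi_a^{\rm new}$. Summing over $t\in\Omega_a$ shows that \eqref{eq:inv} persists.

\emph{Step 3: the recursion.} Inserting \eqref{eq:xi} and \eqref{eq:small} in \eqref{eq:denoise} gives
\[
\|\x_t-\hat\x_t\|^2\le E\big((1+3\delta)^2\Lambda v_t/p\big)+10H_K\eta\delta^{-2}v_t .
\]
By (b), every error vector satisfies $\|M\h\|^2\le(1+\delta)\|\h\|^2$. In view of \eqref{eq:h}, the updates of $\phi$ are bounded by \eqref{eq:T} with
\[
\kappa_0=2\sigma^2,\qquad\alpha=20H_K\eta\delta^{-2},\qquad\Psi_0(v)=(1+\delta)E\big((1+3\delta)^2\Lambda v/p\big).
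\]
By \eqref{eq:energy} and \eqref{eq:harmonic} we may take $\mu=2(1+3\delta)^5H_K/(2+\gamma)$. Then $(1+\delta)\mu<H_K$, so \eqref{eq:cond} holds for small $\eta$. Finally,
\[
\Phi_0\le2\big(\sigma^2+K\max_t\|\hat\x_t\|^2\big),\qquad
\|\x_t-\hat\x_t\|^2\le\Psi(v_t)\le(\alpha+\mu)\max_a\phi_a .
\]
Proposition~\ref{prop:rate} now gives \eqref{eq:conv}.
\end{proof}

\section{Extensions}\label{sec:ext}

Theorem~\ref{thm:main} takes $n/s$ large after $K$ is fixed, so that $p\gg s$. We now fix the density and allow any $K$. Then $p$ may be close to $s$, and the estimates (a)--(c) are no longer available. We replace them by correcting the residual with the help of a few reserved horizontal slices.

\subsection{Block Kaczmarz with a corrected residual}

Split the $p$ rows into a main group of size $p_1=p-p_2$ and a reserve group of size $p_2=\lceil\delta p\rceil$. Multiply the equations of group $i$ by $\sqrt{p/p_i}$, and denote the resulting data by $A^{(i)}$, $\bb_a^{(i)}$ and $M_i$. The entries of $M_i$ have variance $1/p_i$.

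\begin{algorithm}[ht]
\caption{LSP Kaczmarz with a corrected residual}\label{alg:long}
\begin{algorithmic}
\State\textbf{Input and output:} As in Algorithm~\ref{alg:main}, with the extra parameter $\delta$ and with $p_1$ in place of $p$ in \eqref{eq:site}.
\Procedure{Visit}{$a$}
\For{$i=1,2$}
\State $\rr_i\gets\bb_a^{(i)}-A^{(i)}\x_{[a]}$
\State if $(I-Q_iQ_i^T)\rr_i\ne0$, normalize it and append it to $Q_i$ as a column
\EndFor
\State $\y_a\gets\x_{[a]}+(A^{(1)})^TQ_1Q_2^T\rr_2$
\EndProcedure
\State\textbf{Initialize:} $\X=0$ and $Q_1,Q_2$ empty. For all $a$, call \textsc{Visit}$(a)$ and set $\phi_a=\max_{a'}\|\bb_{a'}^{(2)}\|^2$.
\For{$a\in\Gamma$ in a fixed cyclic order}
\State compute $\x_t$ by \eqref{eq:site} for all $t\in\Omega_a$, and call \textsc{Visit}$(a)$
\State $\phi_a\gets\max\{\|\rr_2\|^2,\phi_a/2\}$
\EndFor
\end{algorithmic}
\end{algorithm}

The correction plays the role of the memory term in message passing. We analyze it by the Gaussian conditioning technique of \cite{Bolthausen,BM}.

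\begin{lemma}\label{lem:cond}
There is an absolute constant $C_1$ such that the following holds when $T\ge1$, $T\le n$ and $C_1^2T\le p_2\le p_1$. On an extension of the probability space there is a $(Kn+N)\times T$ matrix $G$ with independent $\mathcal N(0,1)$ entries. With probability at least $1-e^{-T}$, each of the first $T$ visits satisfies
\[
\Big\|M_1^TQ_1Q_2^T\rr_2-\h-\frac{G\cc}{\sqrt{p_1}}\Big\|\le C_1\sqrt{\frac T{p_2}}\,\|\cc\|,\qquad
\|\cc\|=\|\rr_2\|\le\Big(1+C_1\sqrt{\frac T{p_2}}\Big)\|\h\|.
\]
Here $\h$ is the error vector of the visit, and $\cc\in\R^T$ is $Q_2^T\rr_2$ padded with zeros.
\end{lemma}
\begin{proof}
Apply Gram--Schmidt to the successive error vectors, skipping dependent ones, to obtain $\w_1,\w_2,\dots$. If the first $T$ visits produce fewer than $T$ vectors, continue with further orthonormal vectors chosen by a fixed rule, and extend $Q_1$ and $Q_2$ accordingly. Let $\q_i$ be the columns of $Q_1$. The algorithm uses $M_1$ and $M_2$ only through the triples $(M_1\w_i,M_2\w_i,M_1^T\q_i)$, and $\w_i$ is a function of the earlier triples.

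Conditioning a Gaussian matrix on such products leaves its restriction to the orthogonal complements of the queried vectors Gaussian, with the same variance. Since $\w_i$ and $\q_i$ are orthogonal to their predecessors, induction on $i$ gives three facts. First, the vectors $M_2\w_i$ are independent $\mathcal N(0,I/p_2)$. Second, the component of $M_1\w_i$ orthogonal to $\q_1,\dots,\q_{i-1}$ is $\chi_i\q_i$, where $p_1\chi_i^2$ is chi-squared with $p_1-i+1$ degrees of freedom. In particular, the three Gram--Schmidt processes almost surely skip the same visits. Third, since $\q_i\perp M_1\w_l$ for $l<i$,
\[
M_1^T\q_i=\chi_i\w_i+\frac1{\sqrt{p_1}}\Big(\g_i-\sum_{l\le i}U_{li}\w_l\Big),\qquad U_{li}=\langle\w_l,\g_i\rangle .
\]
Here $\g_i$ is standard Gaussian and independent of the past. Its components $U_{li}$, $l\le i$, are supplied as new independent standard Gaussians.

Let $V=[\w_1,\dots,\w_T]$ and $G=[\g_1,\dots,\g_T]$, and let $U$ be upper triangular with entries $U_{li}$. For the final matrices $Q_1$ and $Q_2$ we have
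\[
M_1^TQ_1=V\big(\mathrm{diag}(\chi_i)-U/\sqrt{p_1}\big)+G/\sqrt{p_1},\qquad M_2V=Q_2R,
\]
where the second identity is the QR factorization of a Gaussian matrix. Thus the entries of $\sqrt{p_2}R$ above the diagonal are independent standard Gaussians, and $p_2R_{ii}^2$ is chi-squared with $p_2-i+1$ degrees of freedom.

A triangular Gaussian matrix is a conditional expectation of a full one, so its expected norm is at most $2\sqrt T$ by (G2). By (G1), with probability at least $1-e^{-T}$, the norms of $R-I$, $\mathrm{diag}(\chi_i)-I$ and $U/\sqrt{p_1}$ are all $O(\sqrt{T/p_2})$. Every visit has $\h=VR^{-1}\cc$, and both claims follow.
\end{proof}

\subsection{Recovery at the information-theoretic limit}

\begin{theorem}\label{thm:long}
For every $\gamma\in(0,1)$ there is $C_0$ with the following property. For every $\rho\in(0,1]$ and $K\ge1$, there are parameters $\delta,\beta,\Lambda$ and constants $\eta,c,C>0$ such that, if $\hat\X$ is $(s,\eta)$-homogeneous with $\max\{C,\rho n\}\le s\le n$ and
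\begin{equation}\label{eq:long}
p\ge(1+\gamma)\Big(s+\frac{2s\log(C_0/\rho)}{H_K}\Big),
\end{equation}
then with probability at least $1-CNe^{-cs}$ the output of Algorithm~\ref{alg:long} satisfies \eqref{eq:conv} for all $0\le j\le cs/N-1$.
\end{theorem}
\begin{proof}
Take $\delta$ small in terms of $\gamma$, and set
\[
\Lambda=2(1+\delta)\log(C_0/\rho),\qquad\eta=\delta^2/\Lambda,\qquad\beta=\sqrt\eta,\qquad k=\lceil\eta s\rceil\le2\eta s .
\]
Since $2\log(1/\rho)\le\Lambda/(1+\delta)$, we can choose $C_0=C_0(\delta)$ so large that, for all $\rho$,
\begin{equation}\label{eq:Lambda}
2+\sqrt{2\log\frac e{\eta\rho}}\le\sqrt\Lambda,\qquad e^{-\delta^2\Lambda/4}\le\delta^2,\qquad\log(e/\delta)\le\delta\Lambda .
\end{equation}
Apply Lemma~\ref{lem:cond} with $T=\lfloor c_1s\rfloor$, where $c_1$ is small in terms of $\delta,\rho,K$. The matrix $\tilde G=[\Pi_uG]_{u\in W}\in\R^{n\times KT}$ has independent standard Gaussian entries. The vector $\cc$ of the latest visit to $a$ satisfies $\|\cc\|^2\le\phi_a$. Hence \eqref{eq:weights} shows that, up to the $T$th visit and with $\tau_t^2=v_t/p_1$,
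\begin{equation}\label{eq:rep}
\big\|(\z_t-\hat\x_t)/\tau_t-\tilde G\tilde\cc\big\|\le C_1\sqrt{KT/\delta}\qquad\text{for some }\tilde\cc\text{ with }\|\tilde\cc\|\le1 .
\end{equation}

Consider the $1$-Lipschitz functions
\[
f_1(\g)=\max_{|F|\le k}\|\g|_F\|,\qquad f_2(\g)=\|\g|_{S_t}\|,\qquad
f_3(\g)=\Big(\sum_{j\in S_t}\big(|\g(j)|-\delta\sqrt\Lambda\big)_+^2\Big)^{1/2}.
\]
For standard Gaussian $\g$, their means are at most $\sqrt k(\sqrt\Lambda-1)$, $\sqrt s$ and $\delta^2\sqrt s$. This follows from (G1), \eqref{eq:Lambda} and the scalar bound $\E(|g|-y)_+^2\le e^{-y^2/2}$.

Let $\zeta=\min\{\sqrt\eta,\delta^2\}\sqrt\rho/6$, and take a $\zeta$-net of the unit sphere of $\R^{KT}$ with at most $(3/\zeta)^{KT}$ points. By (G1) and (G2), outside an event of probability $CNe^{-cs}$, we have $\|\tilde G\|\le3\sqrt n$ and $f_i(\tilde G\tilde\cc)\le\E f_i+\zeta\sqrt n$ for all $i$, all $t$ and all net points. Each $f_i$ is nondecreasing along rays, so $f_i(\tilde G\tilde\cc)\le\E f_i+4\zeta\sqrt n$ on the whole unit ball. The right side of \eqref{eq:rep} is at most $\zeta\sqrt n$ for small $c_1$. At the point $(\z_t-\hat\x_t)/\tau_t$ we therefore have
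\[
f_1<\sqrt{k\Lambda},\qquad f_2\le(1+\delta)\sqrt s,\qquad f_3\le2\delta^2\sqrt s .
\]
Lemma~\ref{lem:denoise}, with $\theta_t^2=\Lambda\tau_t^2$, gives
\[
\|\x_t-\hat\x_t\|^2\le E\big((1+3\delta)^2\Lambda v_t/p_1\big)+(1+13\delta)\,sv_t/p_1 .
\]
Lemma~\ref{lem:cond} also gives $\|\rr_2\|^2\le(1+\delta)\|\h\|^2$. Let $p_*$ be the right side of \eqref{eq:long}, so that $p_1\ge(1-2\delta)p_*$. By \eqref{eq:h} and \eqref{eq:energy}, the updates of $\phi$ are bounded by \eqref{eq:T} with
\[
\kappa_0=2\sigma^2,\qquad\alpha=(1+O(\delta))\frac s{p_*},\qquad\mu=(1+O(\delta))\frac{2s\log(C_0/\rho)}{p_*},
\]
where the implied constants are absolute. By \eqref{eq:Lambda}, the left side of \eqref{eq:cond} is at most $(1+O(\delta))/(1+\gamma)<1$. The initialization and $j$ sweeps use $(j+1)N\le T$ visits when $c\le c_1$. We conclude by Proposition~\ref{prop:rate}, as in Theorem~\ref{thm:main}.
\end{proof}

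\begin{corollary}\label{cor:it}
Fix $\gamma$ and $\rho$, any $W$ with $H_K\ge2\gamma^{-1}\log(C_0/\rho)$, and any $\Omega$. Let $\sigma=0$, $\rho n\le s\le n$ and $n\to\infty$. Suppose that $\hat\X$ is $(s,\eta)$-homogeneous, and that the ratio of its largest to its smallest nonzero magnitude is $e^{o(n)}$. If $p\ge(1+\gamma)^2s$, then $\hat\X$ is recovered exactly in polynomially many operations, with probability tending to one.
\end{corollary}
\begin{proof}
Condition \eqref{eq:long} holds. After $\lfloor cs/N\rfloor-1$ sweeps, every entry has error less than half the smallest nonzero magnitude. The $s$ largest entries of $\x_t$ therefore cover $S_t$. Let $u_0$ be the lexicographically first element of $W$. Block $t+u_0$ involves only slice $t$ and earlier slices, and almost surely any $s$ columns of $A_{u_0}$ are linearly independent. Forward substitution gives $\hat\X$.
\end{proof}

Even with known supports, $s|\Omega|$ linear measurements are needed to determine $s|\Omega|$ arbitrary values. For a large box $\Omega$, Corollary~\ref{cor:it} is thus optimal up to a factor arbitrarily close to one. The number of taps that it requires is large, of order $(C_0/\rho)^{2/\gamma}$.

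\section{Lower Bounds}\label{sec:lower}

\subsection{Row-space and convex methods}

The sparse recovery algorithm of \cite{HQ} and its block variants keep a tensor $\Z$ in the row space $R(\A)$ and return $\prox_{\lambda\LSP}(\Z)$. On $\Omega$, such a tensor has slices
\begin{equation}\label{eq:row}
\z_t=\sum_{u\in W}A_u^T\w_{t+u}\qquad\text{for some vectors }\w_a\in\R^p .
\end{equation}
This structure alone rules out the harmonic gain, whatever the step sizes and parameters.

\begin{theorem}\label{thm:convex}
For every $K$ and $\gamma\in(0,1)$ there is $C$ such that the following holds. Let $\sigma=0$, let each $\hat\x_t$, $t\in\Omega$, have exactly $s\ge1$ nonzero entries, let $n\ge Cs$, and suppose
\[
pN\le(2-\gamma)\,|\Omega|\,s\log(n/s).
\]
Then, with probability at least $1-2Ne^{-s}$:
\begin{itemize}
\item[(i)] For all $\lambda,\varepsilon>0$ and $\Z\in R(\A)$, every element of $\prox_{\lambda\LSP}(\Z)$ differs from $\hat\X$, in some entry over $\Omega$, by at least half the smallest nonzero magnitude of $\hat\X$.
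\item[(ii)] There is no convex, strictly increasing $\varphi:[0,\infty)\to\R$ for which $\hat\X$ minimizes $\sum_{t,j}\varphi(|\x_t(j)|)$ among the solutions of $\A*_L\X=\B$ supported on $\Omega$.
\end{itemize}
\end{theorem}
\begin{proof}
If either claim fails, then after rescaling there are vectors \eqref{eq:row} such that, for all $t\in\Omega$,
\begin{equation}\label{eq:cert}
\sign(\hat\x_t(j))\,\z_t(j)\ge1\quad(j\in S_t),\qquad|\z_t(j)|\le1\quad(j\notin S_t).
\end{equation}
For (i), this holds because the scalar proximity operator is odd, monotone and sign preserving. For (ii), it follows from the optimality conditions and the monotonicity of the subgradients of $\varphi$. We show that \eqref{eq:cert} is impossible. Put $\ell=\log(n/s)$, and let $o(1)$ refer to $\ell\to\infty$.

Write $\z_t|_{S_t^c}=G_t^T\w^t/\sqrt p$, where $\w^t=(\w_{t+u})_{u\in W}$ and $G_t$ is a standard Gaussian $Kp\times(n-s)$ matrix. Let $k=\lceil2Ks\ell\rceil\ge Kp$. Since $k/n=e^{-(1-o(1))\ell}$, the $k$th largest magnitude among $n-s$ standard Gaussians has mean at least $(1-o(1))\sqrt{2\ell}$. Apply (G3) to the $k$-sparse unit vectors, and (G1) with $y=\sqrt k$. With probability at least $1-e^{-s}$, every unit vector $\w$ satisfies
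\[
\sqrt k\,\|G_t^T\w\|_\infty\ge(1-o(1))\sqrt{2k\ell}-2\sqrt k .
\]
The second part of \eqref{eq:cert} then forces $\|\w^t\|^2\le(1+o(1))p/(2\ell)$.

By (G1), also $\|A\sign(\hat\x_{[a]})\|\le(1+\sqrt{2s/p})\sqrt{s|\Omega_a|}$ with probability at least $1-e^{-s}$. Take a union bound over $t$ and $a$, and note that $\sum_a|\Omega_a|\|\w_a\|^2=\sum_t\|\w^t\|^2$. The first part of \eqref{eq:cert} and the Cauchy--Schwarz inequality give
\[
s|\Omega|\le\sum_{a\in\Gamma}\langle A\sign(\hat\x_{[a]}),\w_a\rangle
\le(1+o(1))\big(\sqrt p+\sqrt{2s}\big)\sqrt{\frac{sN|\Omega|}{2\ell}} .
\]
Since $N\le K|\Omega|$, this implies $pN\ge(2-o(1))|\Omega|s\ell$, a contradiction.
\end{proof}

\subsection{Low-degree algorithms}

We finally show that $H_K$ cannot be replaced by a larger factor in the low-degree model. The first step is to find a region in which no slice is more exposed than the first unrecovered slice of Section~\ref{sec:alg}.

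\begin{lemma}\label{lem:block}
For every $W$ there is a finite nonempty set $U\subset\mathbb Z^{m-2}$ such that, with $k_a=|(a-W)\cap U|$,
\[
\sum_{u\in W}\frac1{k_{t+u}}\le H_K\qquad\text{for all }t\in U .
\]
\end{lemma}
\begin{proof}
For each tournament on $W$, add up the winners of its $\binom K2$ games as elements of $\mathbb Z^{m-2}$. Let $U$ be the set of these sums. Every tournament has a Hamiltonian path. So, given $t\in U$ and a tournament with sum $t$, we can list $W$ as $u_1,\dots,u_K$ with $u_i$ beating $u_{i+1}$. For $i\le l$, reversing the games along the path from $u_i$ to $u_l$ shows that $t+u_l-u_i\in U$. Hence $k_{t+u_l}\ge l$.
\end{proof}

Suppose that $\Omega$ contains a translate of $U$, which we again call $U$. Choose pairwise disjoint sets $S_t\subset[n]$, $t\in U$, of size $s$ uniformly at random. Let $\hat\x_t$ be the indicator vector of $S_t$, and let all other slices vanish. This tensor is $(s,0)$-homogeneous. Let $\PP$ be the resulting model \eqref{eq:model}. Under $\QQ$, let $\A$ and $\B$ have the same marginal laws as under $\PP$ but be independent. For $\sigma=0$ and $p>s$, exact recovery distinguishes the two models, since under $\QQ$ there is almost surely no solution supported on $U$ with $s$-sparse slices.

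A statistic $f(\A,\B)$ has \textbf{coordinate degree} at most $D$ if it is a sum of functions in $L^2(\QQ)$, each depending on $\B$ and on at most $D$ lateral slices of $\A$ \cite{Hopkins,Kunisky}. This includes all polynomials of degree at most $D$. As in the treatment of unstructured sparse regression in \cite{BAHSWZ}, we discard a rare event to obtain the sharp constant.

\begin{theorem}\label{thm:lowdeg}
Fix $W$ and $\gamma\in(0,1)$. There is $c>0$ such that the following holds for any $\sigma\ge0$ as $n\to\infty$. If $s\le n^c$ and
\[
p\le(2-\gamma)\,\frac{s\log(n/s)}{H_K},
\]
then there is an event $\mathsf G$ with $\PP(\mathsf G)\to1$ such that, uniformly over all $f$ of coordinate degree at most $cs$,
\[
\big|\E_\PP[f\mathbf 1_{\mathsf G}]-\E_\QQ f\big|\le o(1)\,(\E_\QQ f^2)^{1/2}.
\]
\end{theorem}
\begin{proof}
Condition on the supports, and let $S$ be their union. Since they are disjoint, each column of each tap enters at most one $\bb_a$. The $\bb_a$ are therefore independent, with entries of variance $(\sigma^2+sk_a)/p$. For $J\subset S$ with $|J|\le cs$, let $\A_J$ denote the lateral slices indexed by $J$. Let $L_J$ be the density of $(\A_J,\B)$ with respect to its law under $\QQ$.

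If $k_a\ge1$, the fraction of the variance of $\bb_a$ that is explained by $\A_J$ is
\[
\varrho_a=\frac{\sum_{t\in(a-W)\cap U}|J\cap S_t|}{\sigma^2+sk_a}\le c,
\]
and Lemma~\ref{lem:block} gives $\sum_a\varrho_a\le|J|H_K/s$. The density $L_J$ is a product of independent likelihood ratios of Gaussian pairs, with $p$ pairs of squared correlation $\varrho_a$ for each such $a$. Under $\PP$, one factor has logarithm distributed as
\[
-\tfrac12\log(1-\varrho_a)+\tfrac12\sqrt{\varrho_a}\,(g_1^2-g_2^2),
\]
with $g_1,g_2$ independent standard Gaussians. Hence, for $0<q\le1$,
\[
\E_\PP L_J^q=\prod_a(1-\varrho_a)^{-pq/2}(1-q^2\varrho_a)^{-p/2}
\le\exp\Big(\frac{q(1+q)\,p|J|H_K}{2(1-c)s}\Big).
\]
For $q=\gamma/8$ and small $c$, this is at most $n^{q(1-\gamma/3)|J|}$. Let $\mathsf G$ be the event that $L_J\le n^{(1-\gamma/4)|J|}$ for all $J\subset S$ with $1\le|J|\le cs$. If $c<\gamma^2/96$, Markov's inequality gives
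\[
\PP(\mathsf G^c)\le\sum_{i\ge1}\big(s|U|\,n^{-\gamma^2/96}\big)^i=o(1).
\]

Let $f=\sum_{|J|\le cs}f_J(\A_J,\B)$ be the Hoeffding decomposition under $\QQ$, conditionally on $\B$. Its terms are orthogonal, and $f_J$ has mean zero in each lateral slice indexed by $J$. The identity also holds $\PP$-almost surely, with integrable terms. Indeed, by the case $q=1$ above, each marginal $(\A_J,\B)$ involved has a square-integrable density. Write $\|\cdot\|_\QQ$ for the norm of $L^2(\QQ)$.

If $J\not\subset S$, some slice indexed by $J$ is independent of $\B$, of $\mathsf G$ and of the other slices. The conditional mean of $f_J\mathbf 1_{\mathsf G}$ is then zero. If $\emptyset\ne J\subset S$, the Cauchy--Schwarz inequality and $\E_\QQ L_J=1$ bound its absolute value by
\[
\E_\QQ\big[|f_J|\,L_J\mathbf 1\{L_J\le n^{(1-\gamma/4)|J|}\}\big]\le\|f_J\|_\QQ\,n^{(1-\gamma/4)|J|/2}.
\]
The event $J\subset S$ has probability at most $(s|U|/n)^{|J|}$, and there are at most $n^i$ sets of size $i$. Finally, $\B$ has the same law in both models, so $\E_\PP f_\emptyset=\E_\QQ f$. Altogether,
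\[
\big|\E_\PP[f\mathbf 1_{\mathsf G}]-\E_\QQ f\big|
\le\|f\|_\QQ\bigg(\PP(\mathsf G^c)^{1/2}+\Big(\sum_{i\ge1}\big(s^2|U|^2n^{-\gamma/4}\big)^i\Big)^{1/2}\bigg)=o(1)\|f\|_\QQ .\qedhere
\]
\end{proof}

\begin{remark}
Theorem~\ref{thm:lowdeg} concerns a restricted model of computation. It is evidence of hardness for efficient noise-tolerant algorithms, not a proof of it. For example, lattice methods can exploit integer entries in noiseless data \cite{GZ}.
\end{remark}

\section{Conclusion}\label{sec:con}

For t-product measurements with $K$ Gaussian taps, a nonconvex log-sum Kaczmarz algorithm recovers homogeneous sparse tensors from $H_K$ times fewer measurements than $\ell_1$ minimization or row-space Kaczmarz methods. The factor is sharp in the low-degree model for very sparse tensors, and filters with many taps reach the information-theoretic limit.

The guarantees hold for each fixed tensor, and they rely on zero padding and a common distribution of magnitudes. Theorem~\ref{thm:main} allows a number of frontal slices that is exponential in $s$, whereas Theorem~\ref{thm:long} is informative only when $N^2\ll s$. We have not optimized the constants or tested the algorithms numerically. It remains open whether the restriction $N^2\ll s$ can be removed, and whether the same gain is available for a long filter with a bounded number of channels.

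\end{document}
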